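\documentclass{elsarticle}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Regret Bound for Scale-Free FTRL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the regret bound of Orabona and P\'al
for the scale-free algorithm \textsc{SOLO FTRL}. The proof covers every norm,
every strongly convex regularizer allowed by their theorem, and both bounded
and unbounded decision sets. It consists of a single telescoping inequality,
obtained by leaving the largest term out of the sum of the squared norms of the
loss vectors. It needs no convex duality, no auxiliary sequence of predictions,
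and no summation lemmas. As a by-product, the constants $2.75$ and $3.5$ of the
original bound drop to $\sqrt{2}$ and $1$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{section:introduction}

In Online Linear Optimization (OLO), a learner picks points $w_1, w_2, \dots$
from a convex set $K$. After picking $w_t$, it is shown a vector $\ell_t$ and
pays $\langle \ell_t, w_t \rangle$. Its regret against $u \in K$ is the amount
it would have saved by always picking $u$. The learner is \emph{scale-free} if
rescaling all the loss vectors by a common positive factor has no effect on its
choices.

Orabona and P\'al~\cite{Orabona-Pal-2018} introduced \textsc{SOLO FTRL}, a
scale-free version of \textsc{Follow The Regularized Leader} (\textsc{FTRL}). In
round $t$ it multiplies a non-negative $\lambda$-strongly convex regularizer $R$
by $S_{t-1}$, where $S_t = (\sum_{i \le t} \|\ell_i\|_*^2)^{1/2}$. Their main
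theorem \cite[Theorem~1]{Orabona-Pal-2018} states that
\begin{equation}
\label{equation:original}
\Regret_T(u) \le \left( R(u) + \frac{2.75}{\lambda} \right) S_T
+ 3.5 \min\left\{ \frac{\sqrt{T-1}}{\lambda}, D \right\} M_T \; ,
\end{equation}
where $M_t = \max_{i \le t} \|\ell_i\|_*$ and $D \le +\infty$ is the diameter of
$K$.

The obstacle to proving \eqref{equation:original} is known as the off-by-one
problem~\cite{McMahan-2017}. The textbook analysis asks for a weight that
already accounts for $\ell_t$. The algorithm has only $S_{t-1}$, which can be
arbitrarily small compared with $\|\ell_t\|_*$.

\subsection{Previous results}

The proof in~\cite{Orabona-Pal-2018} first bounds the regret by a sum involving
Fenchel conjugates and their Bregman divergences. Using the duality between
strong convexity and smoothness, it estimates each summand in two ways and keeps
the smaller estimate. Two summation lemmas finish the argument. One is
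\cite[Lemma~3.5]{Auer-2002}, and the other is proved by a case analysis with a
tuned threshold. Recent analyses of Adam adapt this argument for quadratic
regularizers~\cite{Nguyen-2025, Xie-2026}.

A second approach is due to Cutkosky~\cite{Cutkosky-2019}. He clips $\ell_t$ to
norm $M_{t-1}$ before passing it to the learner, and observes that the norms of
the discarded parts telescope. Van Erven~\cite{van-Erven-2021} applies this to
\textsc{FTRL}, and Orseau and Hutter~\cite{Orseau-Hutter-2021} instead filter
out very large losses. These results concern algorithms other than
\textsc{SOLO FTRL}.

The work closest to ours is that of Ahn, Zhang, Kook and
Dai~\cite[Theorem~A.1]{Ahn-2024}. They combine the standard \textsc{FTRL}
analysis with clipping performed only inside the proof, so that the algorithm is
unchanged. Their theorem is for the quadratic regularizer in one dimension. We
are not aware of a proof of \eqref{equation:original} in full generality other
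than the original one.

\subsection{Overview of the Results}

In Section~\ref{section:solo-ftrl} we prove a strengthening of
\eqref{equation:original}, for the same algorithm and under the same
assumptions. The proof is built around the quantity
$$
B_t = \sqrt{S_t^2 - M_t^2} \; ,
$$
which is $S_t$ with the largest loss left out. It has two properties. First,
$B_t^2 - B_{t-1}^2$ is exactly the square of the clipped norm
$\min\{\|\ell_t\|_*, M_{t-1}\}$. Second, $B_t \le S_{t-1}$, because leaving out
the largest loss removes at least as much as leaving out the last one. Thus the
weight $S_{t-1}$ already accounts for all the clipped norms, \emph{including the
current one}, and for them there is no off-by-one problem.

As a result, the loss of each round is bounded once, by an expression that
telescopes as it stands. Only a real number is clipped, so no modified loss
vectors or auxiliary minimizers appear. We never divide by $S_{t-1}$, so there
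is no sum of ratios to estimate and no limit to take when the weight is zero.

We have not seen $B_t$ used in this way before. The other ingredients are known.
The clipping level is Cutkosky's~\cite{Cutkosky-2019}, and the idea of clipping
only in the analysis is from~\cite{Ahn-2024}. Inequality \eqref{equation:leader}
below is the usual be-the-leader step with the strong convexity term
retained~\cite{McMahan-2017, Orabona-2019}. The estimate of $\|w_t - w_{t+1}\|$
is a primal version of one in~\cite{Orabona-Pal-2018}, and the
difference-of-squares step is the one behind \cite[Lemma~3.5]{Auer-2002}. We
prove each of these steps where it is used.

In Section~\ref{section:lower-bound}, which the proof does not depend on, we
show that the coefficients of $B_T$ and $M_T$ in our bound cannot be reduced by
any constant factor.

\section{Notation and Preliminaries}
\label{section:preliminaries}

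Throughout, $(V, \|\cdot\|)$ is a finite-dimensional real normed space with dual
$(V^*, \|\cdot\|_*)$. The decision set $K \subseteq V$ is non-empty, closed and
convex, and $D = \sup_{u,v \in K} \|u - v\|$ may be infinite. For loss vectors
$\ell_t \in V^*$, predictions $w_t \in K$ and a competitor $u \in K$, we write
$\Regret_T(u) = \sum_{t=1}^T \langle \ell_t, w_t - u \rangle$. We put
$a_t = \|\ell_t\|_*$ and
$$
L_t = \sum_{i=1}^t \ell_i \; , \quad
S_t = \sqrt{\sum_{i=1}^t a_i^2} \; , \quad
M_t = \max_{i \le t} a_i \; , \quad
B_t = \sqrt{S_t^2 - M_t^2} \; .
$$
All four quantities are zero for $t = 0$.

\subsection{Convex Analysis}

A vector $g \in V^*$ is a \emph{subgradient} of $R:K \to \R$ at $w$ if $R(v) \ge
R(w) + \langle g, v - w \rangle$ for all $v \in K$. As
in~\cite{Orabona-Pal-2018}, a convex function $R$ is \emph{$\lambda$-strongly
convex}, with $\lambda > 0$, if every such inequality remains true after adding
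$\frac{\lambda}{2}\|v - w\|^2$ to its right side.

Let $R$ be $\lambda$-strongly convex and lower semi-continuous, and let $F = R +
\langle \theta, \cdot \rangle$ with $\theta \in V^*$. It is standard that $F$
has a unique minimizer $w$ over $K$; this is what makes \textsc{FTRL} well
defined. Minimality of $w$ says precisely that $-\theta$ is a subgradient of $R$
at $w$. Hence, by the definition of strong convexity,\footnote{If strong
convexity is defined through chords, \eqref{equation:growth} follows from $0 \le
F(w + s(v - w)) - F(w) \le s(F(v) - F(w)) - \frac{\lambda}{2} s(1-s) \|v -
w\|^2$ on dividing by $s$ and letting $s \to 0^+$.}
\begin{equation}
\label{equation:growth}
F(v) - F(w) \ge \frac{\lambda}{2} \|v - w\|^2 \qquad \text{for all $v \in K$.}
\end{equation}
We use nothing else from convex analysis.

\section{\textsc{SOLO FTRL}}
\label{section:solo-ftrl}

In round $t+1$, \textsc{SOLO FTRL} predicts the minimizer over $K$ of $\langle
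L_t, w \rangle + S_t R(w)$, or the minimizer of $R$ if $S_t = 0$. Let $\theta_t
= L_t / S_t$, with $\theta_t = 0$ if $S_t = 0$. In both cases $L_t = S_t
\theta_t$, and for every $t \ge 0$ the algorithm reads
$$
w_{t+1} = \argmin_{w \in K} F_t(w) \; ,
\qquad \text{where} \qquad
F_t(w) = R(w) + \langle \theta_t, w \rangle \; .
$$
The following theorem, proved in Section~\ref{section:proof}, contains
\eqref{equation:original}.

\begin{theorem}[Regret of \textsc{SOLO FTRL}]
\label{theorem:main}
Let $K \subseteq V$ be non-empty, closed and convex, with diameter $D \le
+\infty$. Let $R:K \to \R$ be non-negative, lower semi-continuous and
$\lambda$-strongly convex. Let $T \ge 1$ and $H = \min\{(1 + \sqrt{T-1}) /
\lambda, \, D\}$. For all loss vectors $\ell_1, \dots, \ell_T \in V^*$ and all
$u \in K$, \textsc{SOLO FTRL} satisfies
\begin{align}
\Regret_T(u)
& \le R(u) S_T + \frac{B_T}{\lambda} + H M_T \label{equation:main} \\
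& \le \left( R(u) + \frac{\sqrt{2}}{\lambda} \right) S_T
+ \min\left\{ \frac{\sqrt{T-1}}{\lambda}, D \right\} M_T \; . \label{equation:main-simplified}
\end{align}
\end{theorem}

On a bounded set, the regularizer can be scaled according to its range.

\begin{corollary}[Bounded Decision Sets]
Let $f:K \to \R$ be non-negative, lower semi-continuous and $1$-strongly convex,
with $Q = \sup_{v \in K} f(v) \in (0, \infty)$. For any $c > 0$ and $u \in K$,
\textsc{SOLO FTRL} with $R = c f / \sqrt{Q}$ satisfies
$$
\Regret_T(u) \le \left( c + \sqrt{8 + c^{-2}} \right) \sqrt{Q} \, S_T \; .
$$
\end{corollary}

\begin{proof}
Since $w_1$ minimizes $f$, inequality \eqref{equation:growth} gives $\|v - w_1\|
\le \sqrt{2Q}$ for all $v \in K$. So $H \le D \le \sqrt{8Q}$. With $\lambda = c
/ \sqrt{Q}$, the right side of \eqref{equation:main} is at most $\sqrt{Q} \, (c
S_T + B_T / c + \sqrt{8} M_T)$. Apply the Cauchy--Schwarz inequality to the last
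two terms, using $B_T^2 + M_T^2 = S_T^2$. \qed
\end{proof}

The constant equals $4$ for $c = 1$. For the choice $c = \sqrt{2.75}$ made
in~\cite[Corollary~1]{Orabona-Pal-2018} it is below $4.6$, compared with $13.3$
there.

\subsection{Proof of Regret Bound for \textsc{SOLO FTRL}}
\label{section:proof}

Fix $t \in \{1, \dots, T\}$ and let $d = \|w_t - w_{t+1}\|$. We check that $d
\le H$, and then bound the two parts of
$\langle \ell_t, w_t \rangle = \langle \ell_t, w_t - w_{t+1} \rangle + \langle
\ell_t, w_{t+1} \rangle$.

\medskip\noindent\emph{The length of the step.}
Add \eqref{equation:growth} for $F_{t-1}$ at $v = w_{t+1}$ to
\eqref{equation:growth} for $F_t$ at $v = w_t$. This gives $\lambda d^2 \le
\langle \theta_t - \theta_{t-1}, w_t - w_{t+1} \rangle$. If $S_t = 0$ then $d =
0$, and otherwise
$$
\lambda d \le \|\theta_t - \theta_{t-1}\|_*
= \left\| \frac{\ell_t}{S_t} - \left( 1 - \frac{S_{t-1}}{S_t} \right) \theta_{t-1} \right\|_*
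\le 1 + \sqrt{t-1} \; ,
$$
because $\|L_{t-1}\|_* \le \sum_{i < t} a_i \le \sqrt{t-1} \, S_{t-1}$. As $d
\le D$ too, we have $d \le H$.

\medskip\noindent\emph{The first part.}
Let $b = \min\{a_t, M_{t-1}\}$. The numbers $b, M_t$ are the numbers $a_t,
M_{t-1}$ in sorted order. The two pairs therefore have the same sum and the same
sum of squares, that is,
$$
a_t = b + M_t - M_{t-1}
\qquad \text{and} \qquad
b^2 = a_t^2 + M_{t-1}^2 - M_t^2 = B_t^2 - B_{t-1}^2 \; .
$$
In particular $B_{t-1} \le B_t$. Also $B_t \le S_{t-1}$, since $a_t \le M_t$.
Hence $b^2 \le 2 S_{t-1} (B_t - B_{t-1})$, and the AM--GM inequality gives $bd
\le \frac{\lambda}{2} S_{t-1} d^2 + (B_t - B_{t-1}) / \lambda$. Together with $d
\le H$, this yields
\begin{equation}
\label{equation:stability}
\langle \ell_t, w_t - w_{t+1} \rangle \le a_t d
\le \frac{\lambda}{2} S_{t-1} d^2 + \frac{B_t - B_{t-1}}{\lambda} + H (M_t - M_{t-1}) \; .
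\end{equation}

\medskip\noindent\emph{The second part.}
Let $\Phi_t = S_t F_t(w_{t+1}) = \langle L_t, w_{t+1} \rangle + S_t R(w_{t+1})$.
Using first $(S_t - S_{t-1}) R(w_{t+1}) \ge 0$ and then \eqref{equation:growth},
we get
\begin{equation}
\label{equation:leader}
\langle \ell_t, w_{t+1} \rangle
\le \Phi_t - S_{t-1} F_{t-1}(w_{t+1})
\le \Phi_t - \Phi_{t-1} - \frac{\lambda}{2} S_{t-1} d^2 \; .
\end{equation}

\medskip
When we add \eqref{equation:stability} and \eqref{equation:leader}, the terms
with $d^2$ cancel and the rest telescopes over $t$. Since $\Phi_0 = B_0 = M_0 =
0$,
$$
\sum_{t=1}^T \langle \ell_t, w_t \rangle \le \Phi_T + \frac{B_T}{\lambda} + H M_T \; .
$$
Now $\Phi_T \le S_T F_T(u) = \langle L_T, u \rangle + S_T R(u)$ proves
\eqref{equation:main}. Inequality \eqref{equation:main-simplified} follows from
$H \le 1/\lambda + \min\{\sqrt{T-1} / \lambda, D\}$ and $B_T + M_T \le \sqrt{2
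(B_T^2 + M_T^2)} = \sqrt{2} \, S_T$. \qed

\section{Lower Bound}
\label{section:lower-bound}

Two one-dimensional examples show that the short argument loses no constant
factor in either of the last two terms of \eqref{equation:main}.

\begin{proposition}[Optimality of the Coefficients]
Suppose $\alpha$ and $\beta$ are constants such that \textsc{SOLO FTRL}
satisfies $\Regret_T(u) \le R(u) S_T + \alpha B_T / \lambda + \beta H M_T$
whenever the assumptions of Theorem~\ref{theorem:main} hold. Then $\alpha \ge 1$
and $\beta \ge 1$.
\end{proposition}

\begin{proof}
Take $V = \R$, $R(w) = w^2/2$, $\lambda = 1$ and $u = 0$.

First, let $K = [-1,1]$, let $T$ be even, and let $\ell_t = (-1)^t$. Then $w_t =
0$ for odd $t$ and $w_t = 1/\sqrt{t-1}$ for even $t$. Comparing with an
integral,
$$
\Regret_T(0) = \sum_{k=1}^{T/2} \frac{1}{\sqrt{2k-1}} \ge \sqrt{T+1} - 1 \; .
$$
Since $B_T = \sqrt{T-1}$ and $H M_T = 2$, letting $T \to \infty$ gives $\alpha
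\ge 1$.

Second, let $K = \R$, $\ell_1 = \dots = \ell_{T-1} = -\epsilon$ and $\ell_T =
1$, where $0 < \epsilon < 1$. Then $w_t = \sqrt{t-1}$ for all $t \le T$, and $H
M_T = 1 + \sqrt{T-1}$. As $\epsilon \to 0$, we have $\Regret_T(0) \to
\sqrt{T-1}$ and $B_T \to 0$. Thus $\sqrt{T-1} \le \beta (1 + \sqrt{T-1})$ for
every $T$, which gives $\beta \ge 1$. \qed
\end{proof}

\section{Conclusions}
\label{section:conclusions}

The regret bound of Orabona and P\'al follows from the definition of strong
convexity and one telescoping sum. Once the largest loss is left out, the weight
used by \textsc{SOLO FTRL} is never behind, and the remaining losses cost $B_T /
\lambda$. The largest loss is paid for separately, at the price of its norm
times a bound on the length of a single step.

\end{document}
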